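\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Do Bounded Means Bound the Number of Modes of a Gaussian Mixture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kashyap and Krishnapur constructed Gaussian mixtures with identity covariances, means in $[-A,A]^d$ and $\Omega(A^{2d})$ modes, and left open the upper bound for $d\ge2$. We show that there is a sharp threshold. If the means lie in a ball of radius $R\le\sqrt2$, the number of modes is bounded by an absolute constant, in all dimensions at once. If $R>\sqrt2$ and $d\ge2$, it is unbounded. We then count modes separated by valleys of depth $e^{-L}$. For $R>1$ with $R^2$ not an integer, their largest number is $\Theta(L^{\min(d,\lfloor R^2\rfloor)-1})$, uniformly in $d$. For means in a large cube $[-A,A]^d$, it is $\Theta(A^dL^{d/2})$ when $L\le A^2$ and $\Theta(A^2L^{d-1})$ when $L\ge A^2$. Unequal covariances that are bounded below and well conditioned do not change the last two orders.
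\end{abstract}

\maketitle

\section{Introduction}

The input that achieves the capacity of the Gaussian channel $Y=X+Z$ under the constraint $|X|\le A$ has finitely many mass points \cite{Smith}. Dytso, Yagli, Poor and Shamai \cite{DYPS} obtained the first upper bound on their number from a general fact: a mixture of unit-variance Gaussians with means in $[-A,A]$ has $O(A^2)$ modes (local maxima), however many components it has. A bound of the same kind underlies the theorem of Polyanskiy and Wu \cite{PW} that the nonparametric maximum likelihood estimate of a mixing distribution has few atoms. Kashyap and Krishnapur \cite{KK} showed that $A^2$ is the true order of the number of modes; see also \cite{PW}. The number of mass points has since been found to be of the smaller order $A^{4/3}$ \cite{FZGW,FBD}.

This paper is about the general fact in higher dimensions. Let $\phi_d$ be the standard Gaussian density on $\R^d$. Following \cite{KK}, let $\mathsf m_d(A)$ be the supremum of the number of modes of finite mixtures $f(y)=\sum_i p_i\phi_d(y-a_i)$ with all $a_i\in[-A,A]^d$. Let $\mathsf M_d(R)$ be the same supremum for means in a closed Euclidean ball of radius $R$. It is shown in \cite{KK} that $\mathsf m_d(A)=\Omega(A^{2d})$, and two questions are left open there. Is there a corresponding upper bound? Can unequal covariances create more modes, even for $d=1$?

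Our first result decides, for balls, when an upper bound exists at all.

\begin{theorem}\label{thm:1}
There is an absolute constant $C_0$ such that, for every $d$ and every probability measure $\mu$ on a closed ball of radius $\sqrt2$ in $\R^d$, the density $\mu*\phi_d$ has at most $C_0$ critical points. If $d\ge2$ and $R>\sqrt2$, then $\mathsf M_d(R)=\infty$.

In particular, for $d\ge2$ we have $\mathsf m_d(A)\le C_0$ when $A\le\sqrt{2/d}$, and $\mathsf m_d(A)=\infty$ when $A>2/\sqrt d$.
\end{theorem}

The unbounded half is easy. It rests on the folklore observation that Gaussians placed around a large circle produce a circular ridge. The content of the theorem is that no configuration, in any dimension, does better than the circle. Note that log-concavity is guaranteed only for $R\le1$. Duistermaat's triangle with four modes (see \cite{CW} and \cite[Example~4]{AEH}) has $R\approx1.37$, so $C_0\ge4$.

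Beyond the threshold, one has to take into account how pronounced the modes are. Call a set of points \emph{$t$-separated} for a function $h$ if every path joining two of them, $x$ and $x'$, passes through a point where $h<\min\{h(x),h(x')\}-t$. Let $\mathsf m_d(A,\delta)$ and $\mathsf M_d(R,\delta)$ be the suprema, over the same mixtures $f$ as before, of the size of a $\delta\|f\|_\infty$-separated set of modes. Throughout,
\[
L=\log(1/\delta)\ge1 .
\]
It turns out that $\sqrt2$ is the first of a sequence of thresholds $\sqrt2,\sqrt3,\sqrt4,\dots$, each of which adds one power of $L$.

\begin{theorem}\label{thm:2}
Let $R>1$, with $R^2$ not an integer. Then
\[
\mathsf M_d(R,\delta)=\Theta(L^{k-1}),\qquad k=\min\{d,\lfloor R^2\rfloor\},
\]
where the constants depend only on $R$, and not on $d$ or $\delta$.
\end{theorem}

For large cubes we find the joint dependence on $A$ and $\delta$.

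\begin{theorem}\label{thm:3}
For every $d\ge1$ there is an $A_0$ such that, for all $A\ge A_0$,
\[
\mathsf m_d(A,\delta)=
\begin{cases}
\Theta(A^dL^{d/2}) & \text{if } 1\le L\le A^2,\\
\Theta(A^2L^{d-1}) & \text{if } L\ge A^2,
\end{cases}
\]
with constants depending only on $d$. The upper bounds hold for all $A\ge1$. They remain true, with constants depending also on $\kappa$, if each component has its own covariance matrix, with eigenvalues at least $1$ and condition number at most $\kappa$.
\end{theorem}

Thus $A^{2d}$ is the right order at the depth $e^{-\Theta(A^2)}$ of the modes constructed in \cite{KK}. For shallower modes the count stops growing if $d=1$ and keeps growing if $d\ge2$. Letting $\delta\to0$ with $d=1$, we see that a mixture with means in $[-A,A]$ and arbitrary variances $\ge1$ has $O(A^2)$ modes. This answers the second question of \cite{KK}. (Some lower bound on the variances is clearly needed.)

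\begin{remark}
Earlier upper bounds for $d\ge2$ depend on the number of components \cite{AEH,Nguyen}. It has recently been proved that every finite mixture has finitely many modes \cite{AR,Okuno}; in \cite{Okuno} the equal-covariance case is credited to Wang. The multivariate maximum likelihood estimator is treated in \cite{HSW}. That work concerns random data, whereas our results are worst-case.

Counting critical points of $f$ is an instance of the transcendental B\'ezout problem. Growth bounds do not control the number of zeros of an entire map \cite{CS}, but they do give control on average \cite{Carlson}, or up to powers of $\log(1/\delta)$ when zeros are counted coarsely \cite{BPPSS}. The first estimate in Lemma~\ref{lem:count} below is of this known type. It yields the power $L^d$, which Theorems~\ref{thm:2} and~\ref{thm:3} show is never the right one as $\delta\to0$.
\end{remark}

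\subsection*{A sketch of the proofs}
The critical points of $f$ are the fixed points of the posterior mean $T(y)=\mathbb E[X\mid X+Z=y]$. The derivative of $T$ is a covariance matrix of trace at most $R^2$, so $T$ shrinks $(k+1)$-dimensional volume when $R^2<k+1$. It therefore cannot fix a closed $k$-dimensional manifold pointwise. This idea is borrowed from Bendixson-type criteria for excluding periodic orbits \cite{LM}. Analyticity and a compactness argument in $\ell^2$ turn it into bounds that are uniform in the dimension. The endpoint $R=\sqrt2$ needs an additional blow-up argument. Section~\ref{sec:thm1} has the details.

For the upper bounds in Section~\ref{sec:upper}, we note that separated modes survive a small random tilt, and we bound the expected number of critical points after tilting by the Chern--Levine--Nirenberg inequality. One of the $d$ factors in that inequality is an $L^1$ norm, and it does not grow as $\delta\to0$.

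For the lower bounds in Section~\ref{sec:lower}, we start with spherical ridges and bend them at many scales, using a sequence of polynomials built by repeated squaring. The device is familiar from the extremal examples for the effective Nullstellensatz \cite{Kollar}. An interpolation formula then turns these polynomials into mixtures with bounded means.

We write $|\cdot|$ for the Euclidean norm, and extend $\<\cdot,\cdot\>$ bilinearly to complex vectors. The constants $c,C$ may change from line to line.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:thm1}

We first dispose of the case $R>\sqrt2$. Put equal weights on the vertices of a regular $N$-gon of radius $R$ in the plane, $N\ge3$. In polar coordinates, the mixture is proportional to
\[
e^{-r^2/2}\sum_{j\in\mathbb Z}I_{jN}(Rr)\cos(jN\theta),
\]
where the modified Bessel functions $I_{jN}$ are positive on $(0,\infty)$. The Hessian of $\log f$ at the origin is $(R^2/2-1)I$, so the origin is not a maximum. Hence the global maxima lie on the $N$ open rays through the vertices. There is at least one on each ray by symmetry, and there are finitely many by analyticity. This gives at least $N$ strict modes, and they persist when the plane is embedded in $\R^d$.

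The cube $[-A,A]^d$ lies in a ball of radius $A\sqrt d$. For $d\ge2$ it contains the circle $\theta\mapsto(A\cos(\theta-\pi j/d))_{j=1}^d$, of radius $A\sqrt{d/2}$. So the assertions about $\mathsf m_d(A)$ follow from the others, and it remains to produce $C_0$. We set up the argument for general $R$, since it is needed again in Section~\ref{sec:upper}.

For a probability measure $\nu$ on the ball $\{|x|\le R\}$ of $\ell^2$, put
\[
F(y)=\log\int e^{\<y,x\>}d\nu(x)-\tfrac12\<y,y\>.
\]
Let $T(y)$ and $\mathsf C(y)$ be the mean and covariance of the probability measure $\nu_y\propto e^{\<y,x\>}\nu$. Then
\begin{equation}\label{eq:trace}
\nabla F(y)=T(y)-y,\qquad DT(y)=\mathsf C(y)\succeq0,\qquad \tr\mathsf C(y)\le R^2-|T(y)|^2 .
\end{equation}
If $\mu$ is supported on $\R^d\subset\ell^2$ and $\nu\propto e^{-|x|^2/2}\mu$, then $F$ equals $\log(\mu*\phi_d)$ plus a constant on $\R^d$, and has no critical points outside $\R^d$.

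Let $\pi_j$ be the projection onto the first $j$ coordinates. Let $\mathcal N_R$ be the class of $\nu$ such that $\int\<e,x\>^2d\nu\le R^2/j$ for all $j\ge1$ and all unit vectors $e$ with $\pi_je=0$. Any $\nu$ on $\R^d$ as above belongs to $\mathcal N_R$ after a rotation that diagonalizes its second moment matrix, with decreasing eigenvalues.

\begin{lemma}\label{lem:compact}
The critical points of the functions $F$, for all $\nu\in\mathcal N_R$, lie in one compact set $\mathcal K\subset\ell^2$. Every sequence in $\mathcal N_R$ has a subsequence whose functions $F_n$ converge to the function $F$ of some $\nu\in\mathcal N_R$, uniformly on bounded subsets of the complex strip $\{|\Im y|\le1/R\}$.
\end{lemma}

\begin{proof}
A critical point satisfies $y=T(y)$, so $|y|\le R$ and $d\nu_y/d\nu\le e^{2R^2}$. Hence $|y-\pi_jy|\le e^{2R^2}R/\sqrt j$ for all $j$. These inequalities define a compact set.

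The ball is compact and metrizable in the weak topology, so a subsequence $\nu_n$ converges in law to some $\nu$, and $\nu\in\mathcal N_R$. For complex $y$, replacing $y$ by $\pi_jy$ changes the Laplace transform of any member of $\mathcal N_R$ by at most $e^{R|y|}|y|R/\sqrt j$. Since the Laplace transforms converge locally uniformly on each $\C^j$, they converge uniformly on bounded sets. In the strip their real parts are at least $e^{-R|y|}\cos1$, so we may take logarithms.
\end{proof}

Let $F_n\to F$ as in the lemma, and let $y_0$ be a critical point of $F$. Its \emph{corank} is the dimension of $V=\ker(\mathsf C(y_0)-I)$, which is at most $R^2$ by \eqref{eq:trace}. As $\mathsf C(y_0)$ is compact, the Hessian of $F$ at $y_0$ is invertible on $V^\perp$. We use the standard Lyapunov--Schmidt reduction. By the implicit function theorem, for large $n$ and for $z$ in a fixed small ball of the complexification of $V$, there is a unique small $w_n(z)$ in the complexification of $V^\perp$ at which the $V^\perp$-component of $\nabla F_n(y_0+z+w_n(z))$ vanishes. Put
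\[
G_n(z)=F_n(y_0+z+w_n(z)),
\]
and define $w$ and $G$ from $F$ in the same way. These maps are holomorphic and real for real $z$, and $w_n\to w$, $G_n\to G$ uniformly. In a fixed neighbourhood of $y_0$, the critical points of $F_n$ lie on the graph of $w_n$ and correspond to the critical points of $G_n$. We call $G$ the \emph{reduced function} at $y_0$.

\begin{lemma}\label{lem:manifold}
If $k\ge1$ and $R^2\le k+1$, then the critical set of $F$ contains no nonempty compact $k$-dimensional smooth submanifold without boundary.
\end{lemma}

\begin{proof}
Suppose $\mathcal M$ is one. Take a small ball $B$ about a point of $\mathcal M$, with $0\notin\overline B$, in which $\mathcal M$ is a graph over its tangent space. Collapsing the complement of a much smaller disc in $\mathcal M$ to a point gives a smooth map from $\mathcal M$ to the unit sphere of $\R^{k+1}$, of degree $1$ modulo $2$. Using the projection onto the tangent space and a cutoff, extend it to a smooth map $\Phi:\ell^2\to\R^{k+1}$ that has bounded derivative and is constant outside $B$.

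Let $T^n$ be the $n$th iterate of $T$, and consider
\[
H_n(y,t)=\Phi(T^n(ty)),\qquad (y,t)\in\mathcal M\times[0,1].
\]
Since $T$ fixes $\mathcal M$ pointwise, $H_n$ is a homotopy from a constant to $\Phi|_{\mathcal M}$. By homotopy invariance of the degree, its image contains the open unit ball. So the integral of its absolute Jacobian is at least the volume of that ball.

By \eqref{eq:trace} and the inequality of arithmetic and geometric means, $DT(y)$ multiplies $(k+1)$-dimensional volumes by at most
\[
\Bigl(\frac{R^2-|T(y)|^2}{k+1}\Bigr)^{k+1}\le1-\frac{|T(y)|^2}{k+1}.
\]
Hence the absolute Jacobian of $H_n$ at $(y,t)$ is at most
\[
C\,\mathbf 1\{T^n(ty)\in\overline B\}\prod_{i=1}^n\Bigl(1-\frac{|T^i(ty)|^2}{k+1}\Bigr).
\]
If the orbit of $ty$ visits $\overline B$ infinitely often, the product tends to $0$. Otherwise the indicator does. By dominated convergence the integral tends to $0$, a contradiction.
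\end{proof}

Say that critical points \emph{pile up} at $y_0$ if, along a subsequence, there are finite sets $Z_n$ of critical points of $F_n$ with $\#Z_n\to\infty$ and $\max_{y\in Z_n}|y-y_0|\to0$.

\begin{lemma}\label{lem:corank2}
If $R=\sqrt2$, critical points cannot pile up at a point of corank $2$.
\end{lemma}

\begin{proof}
Suppose they do. By \eqref{eq:trace}, $y_0=0$, and $X\sim\nu$ takes values in the plane $V$, where it has mean zero and identity covariance. So $w\equiv0$, $G=F|_V$ and $\nabla^2G(0)=0$. Since $\<z,X\>^2\le2|z|^2$, the quartic Taylor term of $G$ is negative definite:
\begin{equation}\label{eq:quartic}
G^{(4)}(z)=\tfrac1{24}\bigl(\mathbb E\<z,X\>^4-3|z|^4\bigr)\le-\tfrac1{24}|z|^4 .
\end{equation}

Let $g_n=I+(Dw_n)^{\mathsf T}Dw_n$, so that $g_n\to I$, and put $u_n=-\tr(g_n^{-1}\nabla^2G_n)$. The $V^\perp$-component of $\nabla F_n$ vanishes on the graph of $w_n$, so $-u_n$ is the trace of $\nabla^2F_n$ on the tangent plane of the graph. By \eqref{eq:trace}, $u_n\ge0$ at real points.

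Identify $Z_n$ with its projection to $V=\R^2$. Choose $z_n\in Z_n$, and put
\[
r_n=\max\Bigl\{\sqrt{u_n(z_n)},\ \max_{z\in Z_n}|z-z_n|\Bigr\}.
\]
Then $r_n\to0$. The $u_n$ are nonnegative with uniformly bounded second derivatives, so for fixed $x\in\R^2$ and large $n$,
\begin{equation}\label{eq:un}
0\le u_n(z_n+r_nx)\le u_n(z_n+r_nx)+u_n(z_n-r_nx)\le Cr_n^2(1+|x|^2).
\end{equation}

Let $p_n(x)=(G_n(z_n+r_nx)-G_n(z_n))/M_n$, where $M_n$ is the largest modulus of a Taylor coefficient of order at most $4$ of the numerator. By \eqref{eq:quartic}, $M_n\ge cr_n^4$, while the Taylor remainder of the numerator is $O(r_n^5)$ on compact sets. Along a subsequence, $r_n^4/M_n\to\theta\ge0$, and $p_n$ converges locally uniformly on $\C^2$ to a nonconstant real polynomial $p$ of degree at most $4$. Its quartic part is $\theta G^{(4)}$, and $\nabla p(0)=0$. By \eqref{eq:un},
\begin{equation}\label{eq:lap}
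-\Delta p(x)=\lim \frac{r_n^2\,u_n(z_n+r_nx)}{M_n}\in\bigl[0,\,C\theta(1+|x|^2)\bigr],\qquad x\in\R^2 .
\end{equation}

The number of critical points of $p_n$ in the closed real unit disc tends to infinity. Near a zero of $\nabla p$ that is isolated in $\C^2$, the number of zeros of $\nabla p_n$ is eventually at most the multiplicity of that zero. So $p$ has a real critical point $x_0$ that is not isolated among its complex critical points.

If $\theta=0$, then $p$ is harmonic by \eqref{eq:lap}. Thus $p=h(x_1+ix_2)+\bar h(x_1-ix_2)$ for a nonconstant polynomial $h$, and $p$ has only finitely many complex critical points. So $\theta>0$.

The two partial derivatives of $p$ have a common irreducible factor $q$ vanishing at $x_0$. On the curve $q=0$, the polynomial $p$ is constant and has zero gradient, so $q^2$ divides $p-p(x_0)$. If $q$ is linear, it is not proportional to $\bar q$, because the quartic part of $p$ is definite. In that case replace $q$ by $q\bar q$. In either case, after scaling $q$,
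\[
p=p(x_0)-q^2,
\]
where $q$ is a real quadratic with positive definite leading part and $q(x_0)=0$. At the minimum point of $q$ we have $0\ge\Delta p=-2q\,\Delta q$, so the minimum of $q$ is $0$, attained at $x_0$. Hence $x_0$ is the only real critical point of $p$, and $\Delta p(x_0)=0$.

It follows that $x_0=0$, and by \eqref{eq:lap} that $u_n(z_n)/r_n^2\to0$. By the definition of $r_n$, the function $p_n$ then has a critical point on the unit circle for all large $n$. So $p$ has one too, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nonconstant}
Let $k\ge1$ and $R^2<k+1$, or let $k=1$ and $R^2=2$. For $\nu\in\mathcal N_R$, the reduced function at a critical point of corank $k$ is not constant.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of critical points near which the critical set of $F$ is a $k$-dimensional submanifold. A point of corank $k$ with constant reduced function belongs to $\mathcal M$, so it suffices to show that $\mathcal M$ is empty.

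Let $y_0\in\overline{\mathcal M}$. Its corank is at most $k$. This follows from \eqref{eq:trace} in the first case, and from Lemma~\ref{lem:corank2} with $F_n=F$ in the second. The graph of $w$ contains a $k$-dimensional manifold of critical points. Hence the corank equals $k$ and $\nabla G$ vanishes on a real open set. By analyticity $G$ is constant, so $y_0\in\mathcal M$. Thus $\mathcal M$ is a closed subset of $\mathcal K$, hence a compact manifold without boundary. By Lemma~\ref{lem:manifold} it is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
If there is no such $C_0$, there are $\nu_n\in\mathcal N_{\sqrt2}$ for which $F_n$ has at least $n$ critical points. By Lemma~\ref{lem:compact} we may assume that $F_n\to F$ and that critical points pile up at some $y_0\in\mathcal K$, necessarily a critical point of $F$. Its corank is not $0$, by the implicit function theorem, and is not $2$, by Lemma~\ref{lem:corank2}. If it is $1$, then $G'\not\equiv0$ by Lemma~\ref{lem:nonconstant}, and Hurwitz's theorem bounds the number of zeros of $G_n'$ near $0$. This is a contradiction.
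\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:2} and Theorem~\ref{thm:3}}\label{sec:upper}

Both bounds come from the following lemma.

\begin{lemma}\label{lem:count}
Let $M,L\ge1$. Let $h$ be holomorphic near the polydisc $\{\max_i|z_i|\le8d\}\subset\C^d$ and real at real points, with $|\partial_ih|\le e^M$ on the polydisc for all $i$. Suppose $N$ points of $[-1,1]^d$ are $e^{-L}$-separated for the restriction of $h$ to this cube. Then
\[
N\le C_d(M+L)^d .
\]
If also $|\partial_1h(x_0)|\ge e^{-M}$ for some $x_0\in[-1,1]^d$, then
\[
N\le C_d\,M(M+L)^{d-1}.
\]
\end{lemma}

\begin{proof}
For each of the $N$ points $x$, let $U_x$ be the component containing $x$ of the subset of the cube where $h>h(x)-e^{-L}$. By separation these sets are disjoint. Let $\eps=e^{-L}/(4d)$ and $b\in[-\eps,\eps]^d$. The maximum of $h-\<b,\cdot\>$ over $\overline{U_x}$ is attained in $U_x$. So it is attained at a vertex of the cube, or at a critical point of the restriction of $h-\<b,\cdot\>$ to an open face of some dimension $1\le j\le d$.

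It therefore suffices to bound the mean number of critical points in each face, for $b$ uniform in $[-\eps,\eps]^d$. We prove both stated bounds for the face of dimension $d$. The first of them, in dimension $j<d$, then shows that the other faces contribute $O((M+L)^{d-1})$.

Let $B$ be the open ball of radius $2d$ about $0$ in $\C^d$. For $b\in\C^d$, let $N(b)$ be the number of nondegenerate solutions of $\nabla h=b$ in $B$. This function is lower semicontinuous. By Sard's theorem, for almost every real $b$ it counts all solutions in the cube.

Let $\omega$ be the uniform distribution on $[-\eps,\eps]$. For $0<t\le\eps$, let $\omega_t$ be its convolution with a smooth radial probability density supported in the disc of radius $t$ in $\C$. The potential $p_t(z)=\int\log|z-s|\,d\omega_t(s)$ is smooth and subharmonic. It is at most $\log(|z|+2\eps)$. It is at least the potential of $\omega$, which is at least $\log\eps-1$ everywhere and at least $\log(|z|/2)$ for $|z|\ge2\eps$. Hence
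\begin{equation}\label{eq:pot}
\bigl|p_t(z)-\log\max\{|z|,\eps\}\bigr|\le2 .
\end{equation}

The functions $u_i=p_t\circ\partial_ih$ are smooth and plurisubharmonic. Normalize $dd^c$ so that $dd^c\log|z|$ is the unit mass at $0$. Then $dd^cu_1\wedge\dots\wedge dd^cu_d$ is the pullback of $\omega_t^{\otimes d}$ under $\nabla h$, and
\begin{equation}\label{eq:cln}
\int N(b)\,d\omega_t^{\otimes d}(b)=\int_Bdd^cu_1\wedge\dots\wedge dd^cu_d\le C_d\|u_1\|_{L^1(2B)}\prod_{i=2}^d\|u_i\|_{L^\infty(2B)} .
\end{equation}
The equality is the change of variables formula. The inequality is that of Chern, Levine and Nirenberg, valid for any smooth plurisubharmonic $u_1,\dots,u_d$ on $2B$. (Apply \cite[Ch.~III, (3.3)]{Demailly} to the current $dd^cu_1$, whose mass on a compact subset of $2B$ is $O(\|u_1\|_{L^1(2B)})$.)

By \eqref{eq:pot}, $|u_i|\le C_d(M+L)$ on $4B$. Under the extra hypothesis, $u_1\le M+2$ on $4B$ and $u_1(x_0)\ge-M-2$. The sub-mean value inequality on the ball of radius $6d$ about $x_0$ then gives $\|u_1\|_{L^1(2B)}\le C_dM$. Finally, by lower semicontinuity, $\int N(b)\,d\omega^{\otimes d}$ is at most the lower limit of the left side of \eqref{eq:cln} as $t\to0$.
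\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:3}]
Constants here depend on $d$ and $\kappa$. Write
\[
f(y)=\sum_iw_i\exp\bigl(-\tfrac12\<y-a_i,\Sigma_i^{-1}(y-a_i)\>\bigr),\qquad \sigma_i^2I\preceq\Sigma_i\preceq\kappa\sigma_i^2I,\quad\sigma_i\ge1,
\]
with $w_i>0$, scaled so that $\|f\|_\infty=1$. Put $\rho=2\kappa\sqrt d\,A$. For real $y$ with $|y|\ge\rho$,
\begin{equation}\label{eq:outward}
\<y,\Sigma_i^{-1}(y-a_i)\>\ge\frac{|y|^2}{2\kappa\sigma_i^2}.
\end{equation}
So all modes lie in $[-\rho,\rho]^d$.

Let $L\le A^2$. Cover this cube by $O((A/\sqrt L)^d)$ cubes $y_0+\sqrt L\,[-1,1]^d$. Since $|f(x+iy)|\le e^{|y|^2/2}f(x)$, Cauchy's estimates show that $h(z)=f(y_0+\sqrt L\,z)$ satisfies the first hypothesis of Lemma~\ref{lem:count} with $M=O(L)$. Each small cube thus contains $O(L^d)$ of the separated modes, and the total is $O(A^dL^{d/2})$.

Let $L\ge A^2$. Put $W=\sum_iw_i/\sigma_i^2$ and $h(z)=f(\rho z)/W$. Differentiating term by term gives $|\partial_jh|\le e^{CA^2}$ on the polydisc. By \eqref{eq:outward}, all terms of $\partial_1h$ have the same sign at $e_1=(1,0,\dots,0)$, and $|\partial_1h(e_1)|\ge e^{-CA^2}$. Also $W\le e^{dA^2/2}f(0)\le e^{dA^2/2}$, so the rescaled modes are $e^{-CL}$-separated for $h$. The second bound in Lemma~\ref{lem:count} is now $O(A^2L^{d-1})$.
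\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:2}]
For $d<\lfloor R^2\rfloor$, use the bound just proved with $A=R$. So let $k=\lfloor R^2\rfloor$. If the bound fails, there are mixtures $f_n$, in any dimensions, and numbers $L_n\ge1$ such that $f_n$ has $nL_n^{k-1}$ or more modes that are $e^{-L_n}\|f_n\|_\infty$-separated. These modes are $e^{-L_n}$-separated for $\log f_n$. They are also $e^{-L_n}$-separated for $F_n$ on $\ell^2$, since projecting a path onto the space on which $f_n$ is defined does not decrease $F_n$.

We may assume $F_n\to F$ as in Lemma~\ref{lem:compact}. Since $\mathcal K$ is compact, we get a contradiction once each $y_0\in\mathcal K$ has a neighbourhood containing only $O(L_n^{k-1})$ of these modes for large $n$. This is clear if $y_0$ is not critical for $F$, or has corank $0$.

Let $y_0$ have corank $j$, where $1\le j\le k$. Paths in $V$ lift to the graph of $w_n$, so the modes near $y_0$ give $e^{-L_n}$-separated points for $G_n$. Apply Lemma~\ref{lem:count} in dimension $j$ to $h(z)=G_n(tz)$, with $t>0$ small and fixed. We can take $M$ independent of $n$. If $j<k$, the first bound suffices. If $j=k$, then $G$ is not constant by Lemma~\ref{lem:nonconstant}. So some partial derivative of $h$ stays away from zero at a fixed point of the cube, and the second bound gives $O(L_n^{k-1})$.
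\end{proof}

\section{Proof of the Lower Bounds in Theorem~\ref{thm:2} and Theorem~\ref{thm:3}}\label{sec:lower}

Call a bounded open set $U$ a \emph{$\delta$-hill} of $f$ if $\sup_Uf>\max_{\partial U}f+\delta\|f\|_\infty$. Taking a highest point from each of several disjoint $\delta$-hills gives a $\delta\|f\|_\infty$-separated set of modes. Hills are unaffected by multiplying $f$ by a constant, or by small uniform perturbations. We may therefore use arbitrary finite mixing measures on the cube or ball, and discretize them afterwards.

The range $L\le A^2$ of Theorem~\ref{thm:3} needs only periodic examples like those of \cite{KK,PW}. Put $\omega=\sqrt L/4$ and $q=e^{-L/32}$, and let
\[
f_1(x)=\int_{-A}^A(1+\cos\omega a)\,\phi_1(x-a)\,da .
\]
Then $f_1(x)\le1+q\cos\omega x$ for all $x$. For $|x|\le A/2$ and $A$ large, the difference is at most $2e^{-A^2/8}\le q/(2d)$. Let $f(y)=\prod_if_1(y_i)$, so that $f\le(1+q)^d$. Consider a cube of side $2\pi/\omega$ that is centred at a point of $(2\pi/\omega)\mathbb Z^d$ and contained in $[-A/2,A/2]^d$. At its centre $f\ge(1+q)^d(1-q/2)$, and on its boundary $f\le(1+q)^d(1-q)$. As $q/2>e^{-L}$, we have $\Omega(A^dL^{d/2})$ disjoint $\delta$-hills. For $d=1$, the case $L=A^2$ also covers all larger $L$.

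From now on $d\ge2$. We build polynomials $Q(z,v)$ in $z\in\C$ and $v\in\C^d$ that are even in $z$; eventually $z^2$ will be set equal to $\<v,v\>$. Put $d_*=2d+2$.

\begin{lemma}\label{lem:poly}
There are $K,\Lambda_0$, depending only on $d$, with the following property. For all integers $n\ge1$ and $S>d$, and all $\Lambda\ge\Lambda_0$, there is a real polynomial $Q(z,v)$, even in $z$, such that:
\begin{enumerate}
\item[(i)] $|Q(z,v)|\le\exp\bigl(Kn(1+|z|+|v|)^{1/4}\bigr)$ everywhere;
\item[(ii)] $|Q(z,v)|\ge\exp(-Kn|z|^{1/2})$ whenever $|\Re z|\ge K(1+|v|)^{1/8}$;
\item[(iii)] the real ball $\{|v|^2<d_*\}$ has $n^d2^{S-d}$ disjoint open subsets, each containing a zero of $Q(|v|,v)$, on whose boundaries $Q(|v|,v)\ge\exp(-C_{d,\Lambda}\,n\,2^{S/(d-1)})$;
\item[(iv)] if $n=1$, then $Q\to d_*^{-2}(z^2-2d-1)^2$ as $\Lambda\to\infty$, uniformly on compact sets and uniformly in $S$.
\end{enumerate}
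\end{lemma}

\begin{proof}
\emph{Construction.} Let $\tau(t)=d_*^{-n}\prod_{j=1}^n(t-j/n)$, and let $\Delta_j$ be the open interval of radius $1/(4n)$ about $j/n$. For real $t$ outside these intervals, the $i$th nearest root is at distance at least $i/(4n)$, so $|\tau(t)|\ge(4ed_*)^{-n}$. Also, $\tau$ has opposite signs at the two ends of each $\Delta_j$. Put
\[
D_s=8n\,2^{\lfloor(s-1)/d\rfloor},\qquad c_s=\Lambda^{-5sD_s},
\]
\[
\eps_1=\dots=\eps_{d-1}=\tfrac12(4ed_*)^{-n},\qquad \eps_s=\tfrac18e^{-n}c_{s+1}\,\eps_{s-d+1}^2\quad(s\ge d).
\]
By induction, the $\eps_s$ are nonincreasing. Let $P_i=\tau(v_i)$ for $1\le i<d$, let $P_d=\tau(z^2-2d)$, and for $s>d$ let
\begin{equation}\label{eq:rec}
P_s=W_sP_{s-1}-E_s,\qquad E_s=c_s\bigl(P_{s-d}^2-\tfrac12\eps_{s-d}^2\bigr),\qquad W_s=(1+\Lambda^{-2s}z^2)^{\ell_s}.
\end{equation}
The integers $0\le\ell_s\le D_s/2$ are chosen so that $Y_s:=P_dW_{d+1}\cdots W_s$ has degree $D_s$ for every $s>d$. Finally, let
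\[
Q=P_S^2+c_S^2\bigl(P_{S-1}^2+\dots+P_{S-d+1}^2\bigr).
\]
Give $z$ weight $1$ and each $v_i$ weight $8$. Since $D_s=2D_{s-d}$, both $P_s$ and $E_s$ have weighted degree at most $D_s$. We take $\Lambda_0$ large enough for the estimates below.

\emph{Proof of (i) and (iv).} For $r\ge1$, let $\|P\|_r$ be the sum of the moduli of the coefficients of $P(rz,rv)$. This norm is submultiplicative, and $\|P_s\|_r\le r^{2n}$ for $s\le d$. From $\log(1+x)\le8x^{1/8}$ we get
\[
\Pi(r):=\prod_{s>d}(1+\Lambda^{-2s}r^2)^{D_s/2}\le\exp(nr^{1/4}/4),
\]
and $\Pi(r)\to1$ as $\Lambda\to\infty$. We claim that for $s\ge d$,
\begin{equation}\label{eq:norm}
\|P_s-P_d\|_r+\|P_d\|_r\le\Pi(r)\bigl(\|P_d\|_r+1/\Lambda\bigr).
\end{equation}
This implies $\|P_s\|_1\le2e^{n/4}\le e^n$. Assuming it for indices below $s$, we obtain
\begin{equation}\label{eq:E}
\|E_s\|_1\le c_s(e^{2n}+1)\le\Lambda^{-4sD_s},
\end{equation}
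and so $\|E_s\|_r\le\Lambda^{-s}(1+\Lambda^{-2s}r^2)^{D_s/2}$. If $x_s$ is the left side of \eqref{eq:norm}, then \eqref{eq:rec} gives
\[
x_s\le(1+\Lambda^{-2s}r^2)^{D_s/2}(x_{s-1}+\Lambda^{-s}).
\]
Iterating proves the claim. Both (i) and (iv) follow from \eqref{eq:norm}.

\emph{Proof of (ii).} Take $K\ge2d_*$. In the region in question, $|v|\le|z|^8$ and $|P_d|\ge(|z|^2/(2d_*))^n\ge1$. For $t\ge2$ we have $|z\pm it|\ge1$, hence $|z\pm it|\ge|z|/(1+t)$ and $|1+z^2/t^2|\ge(|z|/t^3)^2$. Therefore
\[
|Y_s|\ge(\Lambda^{-3s}|z|)^{D_s}\qquad(s>d).
\]
By \eqref{eq:E} and the bound on weighted degrees, $|E_s|\le\Lambda^{-s}|Y_s|$. In the same way, $c_S|P_j|\le\Lambda^{-S}|Y_S|$ for $j<S$. Since $P_S/Y_S=1-\sum_{s=d+1}^SE_s/Y_s$, it follows that $|Q|\ge\frac12|Y_S|^2$.

Moreover, $\log|1+z^2/t^2|\ge-3(\log t)(|z|/t)^{1/2}$. Indeed, the left side is at least $-2|z|^2/t^2$ if $t\ge2|z|$, and at least $-2\log t$ otherwise. Summing over $t=\Lambda^s$ with weights $\ell_s$ gives $|Y_S|\ge\exp(-Cn|z|^{1/2})$, which proves (ii).

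\emph{Proof of (iii).} For real $z$ with $z^2\le d_*$, we have $1\le W_s\le e^n$. Read \eqref{eq:rec} backwards, as a relation between the values $p_s$ of the $P_s$:
\begin{equation}\label{eq:back}
p_{s-d}^2=\tfrac12\eps_{s-d}^2+\bigl(W_s(z)p_{s-1}-p_s\bigr)/c_s .
\end{equation}
If $|p_{s-1}|\le\eps_{s-1}$ and $|p_s|\le\eps_s$, the last term has modulus at most $2e^n\eps_{s-1}/c_s=\frac14\eps_{s-d}^2$. Then \eqref{eq:back} has two real solutions $p_{s-d}$, and they satisfy $0<|p_{s-d}|\le\eps_{s-d}$.

Let $\mathcal U$ be the compact set of real $v$ with $|v|^2\le d_*$ and $Q(|v|,v)\le(c_S\eps_S)^2$. On $\mathcal U$ we have $|P_s|\le\eps_s$ for $S-d<s\le S$. By downward induction, $0<|P_s|\le\eps_s$ for all $s\le S-d$. In particular, the $d$ numbers $v_1,\dots,v_{d-1},|v|^2-2d$ lie in intervals $\Delta_{j_1},\dots,\Delta_{j_d}$, and so $|v|^2<d_*$. Label $v$ by $(j_1,\dots,j_d)$ and by the signs of $P_1,\dots,P_{S-d}$. The label is locally constant on $\mathcal U$. Hence the points with a given label and with $Q<(c_S\eps_S)^2$ form an open set, on whose boundary $Q=(c_S\eps_S)^2$.

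We check that each of the $n^d2^{S-d}$ labels occurs at a zero of $Q$. For $t\in\overline{\Delta_{j_d}}$, put $z^2=t+2d$ and $p_S=\dots=p_{S-d+1}=0$. Solve \eqref{eq:back} for $s=S,\dots,d+1$ with the prescribed signs. This gives continuous functions $p_s(t)$ with $|p_s(t)|\le\eps_s$. By the intermediate value theorem, there is $t\in\Delta_{j_d}$ with $\tau(t)=p_d(t)$, and then there are $v_i\in\Delta_{j_i}$ with $\tau(v_i)=p_i(t)$ for $i<d$. Since $v_i^2<2$, we can choose a real $v_d$ with $|v|^2=t+2d$. By \eqref{eq:rec}, $P_s(|v|,v)=p_s(t)$ for all $s\le S$. So $v$ is the required zero.

Finally, $\log(1/\eps_s)=2\log(1/\eps_{s-d+1})+O_{d,\Lambda}(ns2^{s/d})$. After division by $2^{s/(d-1)}$, the error terms are summable in $s$, because $1/d<1/(d-1)$. Therefore $\log(1/(c_S\eps_S))=O_{d,\Lambda}(n2^{S/(d-1)})$.
\end{proof}

The next lemma divides a small function by $Q$, leaving as remainder the Laplace transform of a small function with compact support. Its constant does not depend on the degree of $Q$. With $n$ understood, write
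\[
\widehat\psi(v)=\int_{\R^d}e^{n\<v,\xi\>}\psi(\xi)\,d\xi .
\]

\begin{lemma}\label{lem:div}
Given $K\ge1$ and $0<a\le1$, there is $C_1=C_1(d,K,a)$ with the following property. Let $n\ge1$ be an integer, and let $Q$ be a real polynomial, even in $z$, that satisfies (i) and (ii). Let $0<\eta\le e^{-C_1n}$. Let $\Gamma(z,v)$ be entire, even in $z$ and real at real points, with
\begin{equation}\label{eq:Gamma}
|\Gamma(z,v)|\le\eta\exp\Bigl(Kn\bigl(1+|\Re z|^2+|v|^{1/4}\bigr)-\tfrac12n|z|^{3/4}\Bigr).
\end{equation}
Then there is a real continuous $\psi$, supported in $\{|\xi|\le3a\}$, with $|\psi|\le\sqrt\eta\,e^{C_1n}$, such that for real $v$ with $|v|\le K$,
\[
\Gamma(|v|,v)-\widehat\psi(v)=Q(|v|,v)\,J(v),\qquad\text{where } J(v)\ge\tfrac12\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $b(z)=\prod_{j\ge1}\sinh(u_j)/u_j$, where $u_j=az/j^2$. This is an even entire function with $b\ge1$ on $\R$. Since $|\sinh(u)/u|\le e^{|\Re u|}\min\{1,1/|u|\}$,
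\begin{equation}\label{eq:b}
|b(z)|\le\exp\bigl(1+2a|\Re z|-\tfrac12\sqrt{a|z|}\bigr).
\end{equation}
If $|\Re z|\ge1$, each of the at most $|z|^{1/2}$ factors with $|u_j|\ge1$ has modulus at least $1/|z|$, and every other factor has modulus at least $e^{-|u_j|^2}$. So $|b(z)|\ge\exp(-C|z|^{2/3})$ there.

Put $H(z,v)=b(z)^nQ(z,v)$ and $\sigma(v)=K(1+|v|)^{1/8}$. On a line $\Re\zeta=\sigma\ge\sigma(v)$, (ii) and \eqref{eq:Gamma} give
\[
|\Gamma(\zeta,v)/H(\zeta,v)|\le\eta\exp\bigl(Cn\sigma^2-\tfrac14|\zeta|^{3/4}\bigr).
\]
For such $\sigma$, different from $|\Re z|$, define the Hermite interpolation integral
\[
\mathcal I_\sigma(z,v)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{\Gamma(\zeta,v)}{H(\zeta,v)}\Bigl(\frac1{\zeta-z}+\frac1{\zeta+z}\Bigr)d\zeta .
\]
It satisfies
\begin{equation}\label{eq:I}
|\mathcal I_\sigma(z,v)|\le\eta\,e^{Cn\sigma^2}\qquad\text{if }\bigl|\sigma-|\Re z|\bigr|\ge1 .
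\end{equation}
For $\sigma>|\Re z|$, the integral does not depend on $\sigma$. It defines an entire function $\mathcal I(z,v)$, even in $z$ and real at real points. For $\sigma(v)\le\sigma<|\Re z|$, the residue theorem gives $\mathcal I=\mathcal I_\sigma+\Gamma/H$.

Now let $z^2=\<v,v\>$, and put
\[
\Psi(v)=\Gamma(z,v)-H(z,v)\bigl(\mathcal I(z,v)+\sqrt\eta\bigr).
\]
By evenness, $\Psi$ is an entire function of $v$. If $|\Re z|\ge\sigma(v)+1$, then $\Psi=-H(\mathcal I_{\sigma(v)}+\sqrt\eta)$. Otherwise $\mathcal I=\mathcal I_{\sigma(v)+2}$, and we bound $\Gamma$ directly by \eqref{eq:Gamma}. In both cases (i), \eqref{eq:b}, \eqref{eq:I} and $|z|\le|v|$ give
\[
|\Psi(v)|\le\sqrt\eta\,\exp\Bigl(n\bigl(C(1+|v|)^{1/4}+2a|\Re z|-\tfrac12\sqrt{a|z|}\bigr)\Bigr).
\]
From $\Re(z^2)=|\Re v|^2-|\Im v|^2$ we get $|\Re z|\le|\Re v|$ and $|v|\le|z|+2|\Re v|$. Hence
\[
|\Psi(v)|\le\sqrt\eta\,\exp\Bigl(n\bigl(C+3a|\Re v|-\tfrac14\sqrt{a|v|}\bigr)\Bigr).
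\]
By the Paley--Wiener theorem \cite[Theorem~7.3.1]{Hormander}, $\Psi=\widehat\psi$ for a smooth $\psi$ supported in $\{|\xi|\le3a\}$. It is real because $\Psi$ is real on $\R^d$, and Fourier inversion gives $|\psi|\le\sqrt\eta\,e^{Cn}$. Finally, $J=b^n(\mathcal I+\sqrt\eta)$. For real $v$ with $|v|\le K$, \eqref{eq:I} gives $|\mathcal I|\le\eta e^{Cn}\le\frac12\sqrt\eta$ once $C_1$ is large.
\end{proof}

We use the two lemmas as follows. Suppose $\varrho\ge0$ is supported in $\{|\xi|\le r\}$, and that for real $v$,
\begin{equation}\label{eq:base}
0\le e^{n|v|^2/2}-\widehat\varrho(v)=\Gamma(|v|,v)+Q(|v|,v)\,g(|v|),\qquad g\ge0 .
\end{equation}
Suppose also that the function $\psi$ of Lemma~\ref{lem:div} satisfies $|\psi|\le\varrho$. Then
\[
f(y)=\int e^{-|y-\sqrt n\,\xi|^2/2}\,e^{n|\xi|^2/2}(\varrho+\psi)(\xi)\,d\xi=e^{-|y|^2/2}\,(\widehat\varrho+\widehat\psi)(y/\sqrt n)
\]
is an unnormalized mixture with means in the ball of radius $r\sqrt n$. It satisfies $0\le f\le2$ and
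\begin{equation}\label{eq:final}
f(\sqrt n\,v)=1-e^{-n|v|^2/2}\,Q(|v|,v)\bigl(J(v)+g(|v|)\bigr),\qquad|v|\le K .
\end{equation}
So, for $K$ large enough, each set in (iii) gives a hill of $f$.

To choose $\varrho$, fix a smooth radial probability density $\beta$ on the unit ball, with $\beta(0)>0$ and
\begin{equation}\label{eq:bump}
\Bigl|\int e^{\<v,x\>}\beta(x)\,dx\Bigr|\le C\exp\bigl(|\Re v|-c|v|^{4/5}\bigr),\qquad v\in\C^d .
\end{equation}
For instance, convolve the uniform distributions on balls of radii $r_j\propto j^{-5/4}$ with $\sum r_j=1$. The $j$th factor of the transform has modulus at most $e^{r_j|\Re v|}\min\{1,C/(r_j|v|)\}$, which gives \eqref{eq:bump}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:3}]
It remains to treat $d\ge2$ and $L\ge A^2$. Take $Q$ from Lemma~\ref{lem:poly} with $\Lambda=\Lambda_0$. We let $\varrho$ be a smooth truncation of $\gamma(\xi)=(n/2\pi)^{d/2}e^{-n|\xi|^2/2}$, whose transform is $\widehat\gamma(v)=e^{n\<v,v\>/2}$.

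Let $\beta_n$ be the density of the average of $n$ independent samples from $\beta$, so that $\widehat\beta_n$ is the $n$th power of the integral in \eqref{eq:bump}. Let $\rho\ge4$ and $Z=\int e^{n|x|^2/2}\beta_n(x)\,dx\ge1$. Let $\chi$ be the convolution of the indicator of $\{|\xi|\le\rho\}$ with $Z^{-1}e^{n|x|^2/2}\beta_n(x)$, and put $\varrho=\chi\gamma$. Then $0\le\varrho\le\gamma$, with $\varrho=\gamma$ for $|\xi|\le3$ and $\varrho=0$ for $|\xi|>\rho+1$. A change of variables gives
\[
\widehat\gamma(v)-\widehat\varrho(v)=Z^{-1}\int_{|\xi|>\rho}e^{n\<v,\xi\>}\gamma(\xi)\,\widehat\beta_n(v-\xi)\,d\xi .
\]
Let $\Gamma(z)$ be the value of this radial function at $v=ze_1$. By \eqref{eq:bump} and the inequality $(1+|\Re z|)|\xi|\le\frac14|\xi|^2+(1+|\Re z|)^2$,
\[
|\Gamma(z)|\le e^{-n\rho^2/8}\exp\bigl(Cn(1+|\Re z|^2)-n|z|^{3/4}\bigr),
\]
with $C$ independent of $\rho$ and $n$. So \eqref{eq:Gamma} holds with $\eta=e^{-n\rho^2/8}$ and $K=K(d)$, and \eqref{eq:base} holds with $g=0$.

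Take $a=1$. Fix $\rho=\rho(d)$ so large that, for all $n\ge1$, Lemma~\ref{lem:div} applies and $\sqrt\eta\,e^{C_1n}\le\min_{|\xi|\le3}\gamma(\xi)$. Then $|\psi|\le\varrho$. By \eqref{eq:final} and (iii), for all $n\ge1$ and $S>d$ there is a mixture with means in the ball of radius $(\rho+1)\sqrt n$ that has $n^d2^{S-d}$ disjoint $\delta$-hills, provided that
\begin{equation}\label{eq:depth}
C_2\,n\,2^{S/(d-1)}\le L,\qquad C_2=C_2(d).
\end{equation}
Take $n=\lfloor cA^2\rfloor$, with $c=c(d)$ so small that $(\rho+1)\sqrt n\le A$ and \eqref{eq:depth} holds for $S=d+1$. For $A\ge A_0$ we have $n\ge1$. The largest $S$ satisfying \eqref{eq:depth} then gives $\Omega(n^d(L/n)^{d-1})=\Omega(A^2L^{d-1})$ hills.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:2}]
There is nothing to prove if $k=1$. Separated modes stay separated when the means are embedded in a larger space. So we may assume $d=k\ge2$, and then $R>\sqrt d$. We take $n=1$.

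Choose $R'\in(\sqrt d,R)$. Take a probability measure with second moment greater than $d$ that has a small atom at $0$ and is otherwise uniform on the sphere of radius $R'$. Let $\varrho$ be its convolution with $\beta$ dilated to radius $R-R'$. Then $\varrho$ is radial and supported in $\{|\xi|\le R\}$, and it is bounded below by a positive constant on some ball $\{|\xi|\le3a\}$.

By \eqref{eq:trace}, the origin is a strict local minimum of $e^{-|v|^2/2}\widehat\varrho(v)$. So the global maximum is attained on a sphere $|v|=z_0>0$. Multiply $\varrho$ by a constant to make this maximum $1$. The even entire function $e^{z^2/2}-\widehat\varrho(ze_1)$ is then nonnegative on $\R$ and vanishes at $\pm z_0$. With $\lambda=\sqrt{2d+1}/z_0$, it therefore equals
\[
Q_\infty(z)\,g(z),\qquad Q_\infty(z)=d_*^{-2}(\lambda^2z^2-2d-1)^2,
\]
where $g$ is even, entire and nonnegative on $\R$. By \eqref{eq:bump}, $|g(z)|\le C\exp(C|\Re z|^2-|z|^{3/4})$.

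Now let $Q$ denote the polynomial of Lemma~\ref{lem:poly} evaluated at $(\lambda z,\lambda v)$. It satisfies (i) and (ii) with a new $K$, and (iii) with the sets dilated by $1/\lambda$. Put
\[
\Gamma(z,v)=\bigl(Q_\infty(z)-Q(z,v)\bigr)g(z),
\]
so that \eqref{eq:base} holds. By (i) and (iv),
\[
\sup_{S,z,v}|Q_\infty(z)-Q(z,v)|\exp\bigl(-2K(1+|z|+|v|)^{1/4}\bigr)\longrightarrow0\qquad\text{as }\Lambda\to\infty .
\]
Hence, after enlarging $K$ independently of $\Lambda$ and $S$, the bound \eqref{eq:Gamma} holds with any prescribed $\eta>0$ once $\Lambda$ is large.

Fix $\eta$ so small that Lemma~\ref{lem:div} applies and gives $|\psi|\le\varrho$, and then fix $\Lambda$. By \eqref{eq:final} and (iii), for every $S>d$ there is a mixture with means in the ball of radius $R$ that has $2^{S-d}$ disjoint $\delta$-hills, provided that $C2^{S/(d-1)}\le L$. For large $L$, the largest such $S$ gives $\Omega(L^{d-1})$ hills. For bounded $L$, one mode is enough.
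\end{proof}

\section{A Concluding Remark}

The constant $C_0$ of Theorem~\ref{thm:1} and the upper constant of Theorem~\ref{thm:2} come from compactness, and our proofs give no numerical values for them. We do not know whether a mixture with means in a ball of radius $\sqrt2$ can have five modes. We have also settled the behaviour exactly at a threshold only for the first one. If $R^2=j$ is an integer and $d\ge j\ge3$, Theorem~\ref{thm:2} places $\mathsf M_d(R,\delta)$ between the orders $L^{j-2}$ and $L^{j-1}$. The case $j=2$ suggests that the smaller order is the correct one.

\begin{thebibliography}{99}

\bibitem{AEH} C.~Am\'endola, A.~Engstr\"om and C.~Haase, Maximum number of modes of Gaussian mixtures, \emph{Inf. Inference} 9 (2020), 587--600.

\bibitem{AR} C.~Am\'endola and J.~I.~Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558.

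\bibitem{BPPSS} L.~Buhovsky, I.~Polterovich, L.~Polterovich, E.~Shelukhin and V.~Stojisavljevi\'c, Persistent transcendental B\'ezout theorems, \emph{Forum Math. Sigma} 12 (2024).

\bibitem{Carlson} J.~A.~Carlson, A moving lemma for the transcendental Bezout problem, \emph{Ann. of Math.} 103 (1976), 305--330.

\bibitem{CW} M.~\'A.~Carreira-Perpi\~n\'an and C.~K.~I.~Williams, An isotropic Gaussian mixture can have more modes than components, Report EDI-INF-RR-0185, University of Edinburgh, 2003.

\bibitem{CS} M.~Cornalba and B.~Shiffman, A counterexample to the ``transcendental Bezout problem'', \emph{Ann. of Math.} 96 (1972), 402--406.

\bibitem{Demailly} J.-P.~Demailly, \emph{Complex Analytic and Differential Geometry}, online book, 2012.

\bibitem{DYPS} A.~Dytso, S.~Yagli, H.~V.~Poor and S.~Shamai, The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points, \emph{IEEE Trans. Inf. Theory} 66 (2020), 2006--2022.

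\bibitem{FZGW} L.~Fan, J.~Zou, J.~Gao and J.~Wang, Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel, arXiv:2612.08808.

\bibitem{FBD} I~M.~T.~H.~Firdaus, L.~Barletta and A.~Dytso, An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel, arXiv:2612.01667.

\bibitem{HSW} Y.~Han, Y.~Shen and Y.~Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566.

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{KK} N.~Kashyap and M.~Krishnapur, How many modes can a mixture of Gaussians with uniformly bounded means have?, arXiv:2005.01580.

\bibitem{Kollar} J.~Koll\'ar, Sharp effective Nullstellensatz, \emph{J. Amer. Math. Soc.} 1 (1988), 963--975.

\bibitem{LM} Y.~Li and J.~S.~Muldowney, On Bendixson's criterion, \emph{J. Differential Equations} 106 (1993), 27--39.

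\bibitem{Nguyen} H.~D.~Nguyen, Bounds on the number of modes of a Gaussian mixture density, arXiv:2605.15531.

\bibitem{Okuno} A.~Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244.

\bibitem{Smith} J.~G.~Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, \emph{Inform. Control} 18 (1971), 203--219.

\end{thebibliography}

\end{document}
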